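# Predicting for private users without a low rank assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system can protect most of its users by training only on a few who agree to be public. Xin and Jaakkola bounded the error that a private user then incurs, assuming low rank, an eigenvalue gap and an overlap condition. We replace all three assumptions by a tail condition. With $m$ items and $N$ ratings from $n$ public users, the server can publish one matrix from which a private user nearly matches the best linear predictor for the true population. Once $N$ exceeds $k(m+n)$ by logarithmic factors, the mean logarithm of the ratio of the two errors over the user's first $k$ random items is $\tilde O(\min(r,k)(m+n)/N)$. The rank $r$ is arbitrary, and the signal-to-noise ratio enters only through logarithms. For $n\le m$ we prove that this rate is optimal up to logarithms.

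## 1 Introduction

A recommender system predicts one user's ratings from those of others, so somebody has to disclose data. Xin and Jaakkola ([20]) proposed to confine the disclosure to a small pool of public users. The server fits an item-by-item matrix $\hat\Sigma$ to their ratings and publishes it. Each private user then solves a ridge regression locally and reveals nothing. We ask how much public data this requires.

The main result of [20], its Theorem 3.5, assumes that rating vectors lie in the range of a low rank matrix $\Sigma^*$ with least nonzero eigenvalue $\beta_1$, and that $\|\hat\Sigma-\Sigma^*\|_F\le\delta\ll\beta_1$. The set $\phi$ of items rated by the private user must overlap this range, with a parameter $\gamma$. With $m$ items, the resulting bound on the relative error contains the term $\sqrt{\gamma m\delta/(|\phi|\beta_1)}$. The accompanying estimate of $\delta$ is of order $\log n/\sqrt n$ for $n$ public users. The bound therefore improves on predicting zero only after about $(m/|\phi|)^2$ users have given up their privacy.

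Sharper results are known in structured models. Trace norm bounds allow approximately low rank, but do not vanish with the noise ([13]). Incoherence gives errors proportional to the noise ([6]) and optimal sample sizes ([10]). Without incoherence, most of a low rank matrix can be recovered to within the total noise level ([12]). A low rank item matrix can also be estimated from very sparse rows when users outnumber items ([3, 21]).

For a new user, transfer bounds for a shared subspace depend on its weakest direction ([14, 17]). The closest result is due to Xia ([19]), who determines the minimax error for a new column of a sparsely observed matrix. It requires $n\asymp m$, bounded rank, incoherence and condition number, and that a constant fraction of the new column is observed. Optimal linear prediction has been analyzed asymptotically at fixed rank ([9]). Unstructured Gaussian priors have been learned from complete, or previously completed, training vectors ([18]).

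We allow an arbitrary item covariance and sparse public ratings. Most pairs of items may never be rated by the same public user. We show that a private user with about $k$ ratings nevertheless attains the error of the best linear predictor, with leading constant one. It suffices that each item and each public user has $k$ public ratings, times logarithmic factors. If public users rate a constant fraction of the items, as in [20], and $k=m^{o(1)}$, the sufficient number of public users falls from $m^{2-o(1)}$ to $m^{o(1)}$.

## 2 Problem formulation and summary of results

**Recommender setup with a known population** Users are i.i.d. Each has a vector of noisy ratings $y=x+\epsilon\in\mathbb R^m$. The noise is centered, independent of $x$, and has covariance $\sigma^2I$ with $\sigma>0$. Put
$$\Theta=\mathrm E\,xx^T,\qquad C=\mathrm E\,yy^T=\Theta+\sigma^2I .$$
Let $\operatorname{rank}\Theta\le r$, where $1\le r\le m$. Taking $r=m$ imposes no restriction.

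We write $\|a\|_M^2=a^TMa$ and $|Z|_q=(\mathrm E\|Z\|^q)^{1/q}$, where $\|\cdot\|$ is the Euclidean or operator norm. The principal submatrix of $M$ on $S$ is $M_S$, and $\operatorname{off}M$ is $M$ with its diagonal set to zero. Our assumption is that, for some $\alpha$ and $\nu\ge1$,
$$C_{jj}\le\alpha^2,\qquad |a^Ty|_q\le\nu q\|a\|_C\qquad\text{for all } j,\ a\in\mathbb R^m,\ q\ge2. \tag{1}$$
Every Gaussian or log-concave $y$ has $\nu=O(1)$, whatever its spectrum. In the model of [20] we have $|a^Tx|\le(\alpha/\beta_1)\|a\|_\Theta$. That model is thus covered with $\nu=O(1+\alpha/\beta_1)$, provided the sub-Gaussian norm of the noise is $O(\sigma)$.

An oracle that knows $C$ predicts item $j\notin\phi$ from the ratings $y_\phi$ with error
$$v^*=\min_w\mathrm E\,(y_j-w^Ty_\phi)^2 .$$
For centered Gaussian users no predictor does better.

**Recommender setup with privacy** Each rating of each of the $n$ public users is revealed with probability $p$, independently of everything else. The expected number of public ratings is $N=nmp$. The server knows $\alpha,\sigma,\nu,p$ and a horizon $k\le m$, but not $r$. It publishes $\hat\Sigma\succeq0$ and $\lambda'>0$. A private user applies the rule of [20],
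$$\hat x_j=\hat\Sigma_{j,\phi}(\lambda'I+\hat\Sigma_\phi)^{-1}y_\phi . \tag{2}$$
Let $\hat v=\mathrm E(y_j-\hat x_j)^2=\sigma^2+\mathrm E(x_j-\hat x_j)^2$, with the expectation over this user's ratings only. Since (2) is linear, $\hat v\ge v^*$.

The user meets items in random order, and we examine a random one of the first $k$ predictions. That is, $t$ is uniform on $\{0,\dots,k-1\}$, $\phi$ is a uniform set of size $t$, and $j$ is uniform outside $\phi$, all independently of the ratings. We call $(\phi,j)$ a *random query*.

**Summary of contributions**

**1)** We estimate the typical $k\times k$ blocks of $C$ in relative error by a single positive definite matrix (section 3.1).

**2)** We deduce that $\mathrm E\log(\hat v/v^*)=\tilde O(\min(r,k)(m+n)/N)$. We also sharpen the bound of [20] for a fixed pattern $\phi$ (section 3.2).

**3)** We prove a lower bound for all prediction rules that matches this rate up to logarithms when $n\le m$ (section 4).

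## 3 Analysis

Let $L=2+\log(mn\alpha/\sigma)$ and $d=\min(r,k)$. For a sufficiently large absolute constant $c_*$, we assume
$$N\ge\nu^4L^{c_*}k(m+n),\qquad\text{and set}\qquad \eta=\nu^4L^{c_*}\,\frac{d\,(m+n)}N . \tag{3}$$

### 3.1 Statistical consistency of $\hat\Sigma$

Some items are far more predictable than others, so each needs its own scale. For a positive diagonal matrix $\Lambda$, define $H(\Lambda)=(C^{-1}+\Lambda^{-1})^{-1}$ and
$$g_j(\Lambda)=H(\Lambda)_{jj}=\min_f\ \|e_j-f\|_C^2+\|f\|_\Lambda^2 . \tag{4}$$
Let $g(\Lambda)$ be the diagonal matrix with these entries. By (4), $g$ is monotone, and $g(s\Lambda)\preceq s\,g(\Lambda)$ for $s\ge1$.

The ratios $g_j(\Lambda)/\Lambda_j$ are ridge leverage scores ([1]). We choose scales that make them equal, in the spirit of [7, 8]. The first lemma says that these scales bound a typical block of $C$ from below in almost all directions. It uses the known decorrelating effect of observing a vector through Gaussian noise ([2]).

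**Lemma 3.1.** *For every $\rho\ge2$ there is a diagonal $D^*$ with $\sigma^2/2\le D^*_j\le\alpha^2$ and $g(\rho D^*)=D^*$. Let $h_S$ be the number of eigenvalues of $(D^*_S)^{-1/2}C_S(D^*_S)^{-1/2}$ below $1/2$. For a uniform set $S$ of size $k$, $\mathrm E\,h_S\le4dk\rho/m$.*

The server learns such scales in $T=\lceil\log_2(2\alpha^2/\sigma^2)\rceil+1$ rounds, as in recursive preconditioning ([11]). Put $J=2T+1$. The server forms $J$ disjoint groups of $n_0=\lfloor n/J\rfloor$ public users. It thins each user's revealed set into $J$ independent masks of rate $p_0=p/J$. With large absolute constants $c_1,\dots,c_4$, let
$$q=c_1L,\quad A=25\nu q,\quad \tau=\frac{c_2qA^2}{p_0}\Big(\frac m{n_0}+1\Big),\quad b=c_3q,\quad \theta=c_4A^2b\sqrt{\frac{qk}{n_0p_0}} .$$
From now on $D^*$ corresponds to $\rho=312\tau$. An *imputer* is a rule that computes a full vector $\hat y$ from a public user's masked ratings.

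**Lemma 3.2.** *From $2T$ groups the server computes a diagonal $D$, with $\sigma^2/2\le D_j\le\alpha^2$, and an imputer that uses $T$ masks. With probability at least $1-T(m+1)2^{-q}$, we have $D\preceq312D^*$ and the following holds after rating $j$ is divided by $\sqrt{D_j}$. Let $u=y-\hat y$ be the residual of a fresh user, and $R=\mathrm E\,uu^T$. There is $G\succeq R$ such that, for all $j$ and $a$,*
$$G_{jj}\le156,\quad \|G\|\le55\tau,\quad |a^Tu|_q\le2\nu q\|a\|_G,\quad \|\operatorname{off}R\|_F^2\le c\tau^2\min(r,m/\tau),$$
*where $c$ is an absolute constant.*

In these units $C=\Theta+\Psi$, where $\Theta$ is rescaled and $\Psi=\sigma^2D^{-1}\preceq2I$ is known. Take an unused mask $\omega$ and put $\tilde u_j=\omega_ju_j/p_0$. Let $W$ be the average, over the last group, of
$$\hat y\hat y^T+\hat y\tilde u^T+\tilde u\hat y^T+\operatorname{diag}(\omega_ju_j^2/p_0). \tag{5}$$
This is an augmented inverse probability estimator ([15]), except that we omit products of two different residuals. Their variance is too large, and omitting them only shifts the mean to $\mathrm EW=C-\operatorname{off}R$.

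For a set $S$ of size $k$, set to zero the eigenvalues of $W_S-\Psi_S$ of modulus at most $4\theta$, and add $\Psi_S$ back. Call the result $V$. Clip the eigenvalues of $V$ to $[c_0,2^q]$, where $c_0=1/2000$. Returning to the original units gives the local estimate $\hat C^S$. We measure its error by
$$\mathcal K(M,M')=\operatorname{tr}(M'^{-1}M-I)-\log\det(M'^{-1}M).$$
This is twice the Kullback–Leibler divergence from $N(0,M)$ to $N(0,M')$, and it does not depend on the units.

**Lemma 3.3.** *For a uniform set $S$ of size $k$, $\mathrm E\,\mathcal K(C_S,\hat C^S)\le k\eta/2$.*

The local estimates need not agree on overlaps. We merge them by iterative proportional fitting ([16]), analyzed with the usual divergence potential (e.g., [4]). Start from $C^0=\alpha^2I$. At step $s$, draw a fresh uniform set $S$ of size $k$. Add $(\hat C^S)^{-1}-(C^s_S)^{-1}$ to the $S$ block of $(C^s)^{-1}$, and call the result $(C^{s+1})^{-1}$. Let $\hat C$ be a uniformly chosen one of $C^0,\dots,C^{m^2-1}$. The server publishes $\lambda'=\lambda_{\min}(\hat C)$ and $\hat\Sigma=\hat C-\lambda'I$.

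**Theorem 3.4.** *The matrix $\hat C$ is positive definite. For an independent uniform set $S$ of size $k$, $\mathrm E\,\mathcal K(C_S,\hat C_S)\le k\eta$.*

The whole procedure uses polynomially many real arithmetic operations, eigendecompositions, and semidefinite programs of polynomial size.

### 3.2 Prediction accuracy

We can now state the main result.

**Theorem 3.5.** *Assume (1) and $N\ge\nu^4L^{c_*}k(m+n)$. For every $\Theta$ of rank at most $r$, including full rank, the predictions (2) satisfy*
$$\mathrm E\log\frac{\hat v}{v^*}\ \le\ \eta=\nu^4L^{c_*}\,\frac{\min(r,k)\,(m+n)}N .$$
*The expectation is over the public data, the server's randomness and the random query.*

The logarithm is nonnegative for every query, so gains on some queries cannot hide losses on others.

**Corollary 3.6.** *Under the same assumptions:*

*(a) For $\xi\ge\eta$, with probability at least $1-\xi$, $\hat v\le(1+2\eta/\xi)\,v^*$.*

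*(b) Let $\eta'=\eta+2rL/k$. For $\xi\ge\eta'$, with probability at least $1-\xi$, the error in the noiseless rating is $\hat v-\sigma^2\le2\sigma^2\eta'/\xi$.*

*(c) If $|y_j|\le\alpha$ for all $j$, and predictions are clipped to $[-\alpha,\alpha]$, the overall mean squared error is at most $\mathrm Ev^*+4\alpha^2\eta$.*

At low rank and bounded $\nu$, part (b) gives error $\tilde O(\sigma^2r/k+\sigma^2r(m+n)/N)$ on most queries. These are the two kinds of terms found in [19], now without incoherence, a condition number bound, or a densely observed new user.

Theorem 3.5 averages over the pattern, while the theorem of [20] concerns a fixed one. For completeness we also sharpen the bound in that form. This step is elementary, and linear dependence on the perturbation is familiar for least squares in an estimated subspace ([17, 19]).

**Proposition 3.7.** *Let $\Sigma^*\succeq0$ have rank $r$ and least nonzero eigenvalue $\beta_1$. Put $\bar\gamma=\gamma m/|\phi|$, and suppose $\|z\|^2\le\bar\gamma\|z_\phi\|^2$ for all $z$ in the range of $\Sigma^*$. Let $\hat\Sigma\succeq0$ be any matrix with $\|\hat\Sigma-\Sigma^*\|_F\le\delta\le\lambda'$. For every fixed $x$ in that range, rule (2) satisfies*
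$$\big(\mathrm E\|\hat x-x\|^2\big)^{1/2}\le7\,\frac{\bar\gamma\lambda'}{\beta_1}\|x\|+3\sigma\sqrt{\bar\gamma r}.$$

Up to constants, the relative bias here is the square of the one in [20], and the noise term has $\sqrt r$ in place of $|\phi|^{1/4}$. Proofs are in the supplementary material.

## 4 Necessary amount of public data

We next allow the private user any function of $y_\phi$, the query and all the public data, with unlimited computation.

**Theorem 4.1.** *There are absolute constants $c,c'>0$ with the following property. For $2\le k\le m$, any $r,n,p$ and any prediction rule, some centered Gaussian population with $\operatorname{rank}\Theta\le r$, $\sigma=\nu=1$ and $\alpha^2=c\log(2m)$ has*
$$\mathrm E\log\frac{\hat v}{v^*}\ge c'\min\Big\{1,\ \frac{\min(r,k)\,m}N\Big\}.$$

Thus Theorem 3.5 is optimal up to logarithms when $n\le m$ and $\nu=O(1)$.

Some tail condition is also necessary. Let $s$ be a uniformly chosen sign vector. Let $x=s$ with probability $1/(10n)$ and $x=0$ otherwise, and take $\sigma^2=1/(100n)$. With probability at least $0.9$, all public users have $x=0$. For one of the two values of $s_j$ we then have $\hat v\ge1/(10n)$, whereas $v^*\le2\sigma^2$ if $\phi\ne\emptyset$. Hence, for $k\ge2$, $\hat v\ge5v^*$ with constant probability, however large $n$ is.

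## 5 Conclusion

The amount of public data that private users need is governed by how many ratings they have, even if the population has no low rank structure. For $n\le m$ and bounded $\nu$, a total of $\tilde\Theta(km/\eta)$ public ratings is necessary and sufficient to reach mean log error ratio $\eta$ for every covariance. Our guarantee assumes uniform sampling and averages over a user's first $k$ predictions. We have not optimized the logarithms or the power of $\nu$, and we do not determine the optimal rate for $n\gg m$.

## Supplementary Material

The letter $c$ denotes positive absolute constants that may change from line to line. We choose $c_1,\dots,c_4,c_*$ large enough, in this order. Since $J\le cL$ and $(m+n)/N=1/(np)+1/(mp)$, condition (3) gives $n_0\ge n/(2J)$ and
$$\kappa:=k\tau/m\le1,\qquad\theta\le1/2,\qquad\kappa+\theta^2\le\nu^4L^{c}\,k(m+n)/N, \tag{6}$$
where $c$ does not depend on $c_*$. In particular $2\le\tau\le m$, $mp_0\ge q$ and $n_0p_0\ge qk$.

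To create the masks, keep each revealed entry with probability $(1-(1-p_0)^J)/p\le1$. For a kept entry, draw $J$ independent Bernoulli$(p_0)$ indicators conditioned on not all being zero. For every other entry, set the indicators to zero. The resulting masks are independent of each other and of the ratings.

We use one concentration result, which is [5, Theorem A.1] combined with symmetrization. For independent self-adjoint random matrices $X_i$ of dimension $l$, and $s\ge2\log(3l)$,
$$\Big|\sum_i(X_i-\mathrm EX_i)\Big|_s\le c\sqrt s\,\Big\|\sum_i\mathrm EX_i^2\Big\|^{1/2}+cs\,\Big|\max_i\|X_i\|\Big|_s . \tag{7}$$
We apply it with $s=q/2$ or $s=q$. For these $s$, the maximum of at most $mn$ variables has norm $|\cdot|_s$ at most twice the largest individual norm. By Markov's inequality, $\Pr(\|Z\|>4|Z|_{q/2})\le2^{-q}$.

**Lemma A.** *Let $w$ have dimension at most $m+1$, with $\mathrm Eww^T\preceq I$ and $|w|_q^2\le B$. If $qB/n_0$ is below a small absolute constant, the average of $n_0$ independent copies of $ww^T$ is within $1/2$ of its mean in operator norm, with probability at least $1-2^{-q}$.*

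*Proof.* Splitting at $\|w\|^2=4B$ and using $B\le n_0\le2^q$,
$$\|\mathrm E(ww^T)^2\|\le4B+\mathrm E\big[\|w\|^4\mathbf 1\{\|w\|^2>4B\}\big]\le4B+16B^22^{-q}\le20B .$$
By (7), the deviation is at most $c\sqrt{qB/n_0}+cqB/n_0$ with the stated probability. $\square$

**Lemma 3.1** (scales).

*Proof.* Suppose $\sigma^2/2\le D_j\le\alpha^2$ for all $j$. Then $(\sigma^2/2)I\preceq H(\rho D)\preceq C$, so the continuous map $D\mapsto g(\rho D)$ preserves this box. Brouwer's theorem gives $D^*$. Write $\Lambda=\rho D^*$ and $H=H(\Lambda)$.

The matrix $\bar H=(D^*)^{-1/2}H(D^*)^{-1/2}$ has unit diagonal and $0\preceq\bar H\preceq\rho I$. Hence $\|\bar H\|_F^2\le\rho m$. Since $C\succeq H$, we have $h_S\le4\|\bar H_S-I\|_F^2$. Two distinct items both belong to $S$ with probability at most $(k/m)^2$. Therefore $\mathrm Eh_S\le4k^2\rho/m$.

For the bound in terms of $r$, let $H_0=(\sigma^{-2}I+\Lambda^{-1})^{-1}\preceq\sigma^2I$. The matrix
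$$H-H_0=\Lambda\big[(\sigma^2I+\Lambda)^{-1}-(C+\Lambda)^{-1}\big]\Lambda$$
has rank at most $r$ and lies between $0$ and $\Lambda$. Thus $\sum_j(H-H_0)_{jj}/\Lambda_j\le r$, and all terms are nonnegative. An item with $D^*_j>2\sigma^2$ contributes at least $1/(2\rho)$, so there are at most $2r\rho$ such items. On vectors supported on the other items, $C\succeq\sigma^2I\succeq D^*/2$. Hence $\mathrm Eh_S\le2r\rho k/m$. $\square$

**Lemma 3.2** (imputation).

*Proof.* We maintain a positive diagonal $D$ and an imputer such that, for a fresh user,
$$D\preceq\alpha^2I,\qquad g(\tau D)\preceq D,\qquad|y_j-\hat y_j|_q\le A\sqrt{D_j}\quad\text{for all }j. \tag{8}$$
This holds initially with $D=\alpha^2I$ and $\hat y=0$. Since $g_j(\tau D)\ge(\sigma^{-2}+(\tau D_j)^{-1})^{-1}$ and $\tau\ge2$, (8) implies $D_j\ge\sigma^2/2$. If a program below is infeasible, or a scale falls under $\sigma^2/2$, the server returns the initial pair. This does not happen on the events described below.

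Consider one round, and condition on the earlier groups. Rescale so that $D=I$. Then $C=\Theta+\Psi$ with $\Psi\preceq2I$. Put $F^*=C(C+\tau I)^{-1}$ and $g_j=g_j(\tau I)=\tau F^*_{jj}\le1$. The minimizer in (4) is $f_j^*=F^*e_j$.

Let $u=y-\hat y$ and $u_{\max}=\max_j|u_j|$, so that $|u_{\max}|_q\le2A$. With the next mask $\omega$, the server can compute
$$z_j=\hat y_j+\omega_ju_j/p_0=y_j+\zeta_j,\qquad\text{where }\zeta_j=(\omega_j/p_0-1)u_j .$$
Given $(y,u)$, the $\zeta_j$ are independent and centered. Thus $\mathrm E\zeta\zeta^T\preceq(A^2/p_0)I\preceq\tau I$. Moreover $\|\zeta\|^2\le u_{\max}^2(m+\sum_j\omega_j/p_0^2)$, a product of independent factors. Since $mp_0\ge q$, (7) gives $|\sum_j\omega_j|_{q/2}\le cmp_0$. Hence $|\zeta|_q^2\le cA^2m/p_0$.

*Step 1: a subspace that is spread over the items.* Let $Z$ be the average of $zz^T$ over a fresh group, so $C\preceq\mathrm EZ\preceq C+\tau I$. For $w=(C+\tau I)^{-1/2}z$, assumption (1) and $\operatorname{tr}F^*\le m/\tau$ give
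$$|w|_q^2\le2\nu^2q^2\operatorname{tr}F^*+\frac{2|\zeta|_q^2}\tau\le\frac{cA^2m}{\tau p_0}\le\frac c{c_2}\cdot\frac{n_0}q .$$
By Lemma A, except with probability $2^{-q}$,
$$C\preceq2Z+\tau I,\qquad Z\preceq\tfrac32(C+\tau I)\preceq3(\Theta+\tau I). \tag{9}$$
The server minimizes $\operatorname{tr}K$ subject to
$$0\preceq K\preceq I,\qquad K_{jj}\le1/\tau\ \text{ for all } j,\qquad\|Z^{1/2}(I-K)\|\le\sqrt{3\tau}.$$
The matrix $\Theta(\Theta+\tau I)^{-1}$ is feasible, by (9) and because it is $\preceq F^*$. Thus $\operatorname{tr}K\le\min(r,m/\tau)$.

Let $P$ project onto the eigenvectors of $K$ with eigenvalue at least $1/2$. Then $P\preceq2K$, and $I-P$ equals $I-K$ times a matrix of norm at most 2. Using (9) for the last bound,
$$P_{jj}\le2/\tau,\quad\operatorname{rank}P\le2\min(r,m/\tau),\quad\|Z^{1/2}(I-P)\|^2\le12\tau,\quad\|C^{1/2}(I-P)\|^2\le25\tau. \tag{10}$$
Every $f$ in the range of $P$ has $\|f\|_\infty\le\sqrt{2/\tau}\,\|f\|$. Apply (7) in dimension one, conditionally on $u$. Since $\tau p_0\ge c_2qA^2$, such $f$ satisfy
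$$|f^T\zeta|_q\le cA\Big(\sqrt{\frac q{p_0}}+\frac q{p_0\sqrt\tau}\Big)\|f\|\le\sqrt\tau\,\|f\| . \tag{11}$$

*Step 2: one regression per item.* Take a second fresh group and the following mask $\omega'$. For $f$ in the range of $P$, define
$$\hat\ell_j(f)=\frac1{n_0p_0}\sum_i\omega'_{ij}(y_{ij}-f^Tz_i)^2+\tau\|f\|^2 .$$
Its mean is $\ell_j(f)=Q(1,f)$, where
$$Q(s,f)=\mathrm E(sy_j-f^Tz)^2+\tau\|f\|^2=\|se_j-f\|_C^2+\mathrm E(f^T\zeta)^2+\tau\|f\|^2 .$$
This is a positive definite form in at most $1+2m/\tau\le3m/\tau$ dimensions. By (1) and (11), $|sy_j-f^Tz|_q\le2\nu q\sqrt{Q(s,f)}$.

For a $Q$-orthonormal basis $(s_l,f^l)$, put $w_l=\omega'_j(s_ly_j-(f^l)^Tz)/\sqrt{p_0}$. Then $\mathrm Eww^T\preceq I$ and $|w|_q^2\le A^2m/(\tau p_0)$. By Lemma A and a union bound, except with probability $m2^{-q}$,
$$\tfrac12\ell_j\le\hat\ell_j\le\tfrac32\ell_j\quad\text{on the range of $P$, for all }j. \tag{12}$$
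By (4), $\ell_j\ge g_j$ everywhere. By (10),
$$\ell_j(Pf_j^*)\le2\|e_j-f^*_j\|_C^2+50\tau\|f_j^*\|^2+2\tau\|f_j^*\|^2\le52g_j .$$
Therefore $\chi_j=\min(1,\,2\min_f\hat\ell_j(f))$ satisfies $g_j\le\chi_j\le156g_j$.

*Step 3: the update.* The server finds a matrix $F$, with columns $f_j$ in the range of $P$, that satisfies the convex constraints
$$\hat\ell_j(f_j)\le78\chi_j\ \text{ for all } j,\qquad\|F\|\le1,\qquad\|Z^{1/2}(I-F)\|\le5\sqrt\tau .$$
The matrix $PF^*$ is feasible. The first constraint follows from Step 2, and the second is clear. For the third, write $I-PF^*=(I-F^*)+(I-P)F^*$. Then (9) and (10) give the bound $\sqrt{3\tau/2}+\sqrt{12\tau}<5\sqrt\tau$.

The new imputer is $F^Tz$, with residual $u'=(I-F)^Ty-F^T\zeta$. Set
$$G=(I-F)^TC(I-F)+\tau F^TF\ \succeq\ R:=\mathrm Eu'u'^T .$$
By (12), $G_{jj}\le\ell_j(f_j)\le156\chi_j$. By (9), $\|G\|\le50\tau+4\tau+\tau=55\tau$. By (1) and (11), $|a^Tu'|_q\le2\nu q\|a\|_G$. In particular $|u'_j|_q\le A\sqrt{\chi_j}$.

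We have $\|R\|_F^2\le\|R\|\operatorname{tr}R\le c\tau m$. Also, for some matrix $M$,
$$R-\Psi=(I-F)^T\Theta(I-F)-F^T\Psi+MF .$$
This has rank at most $5r$ and norm at most $55\tau$. Since $\Psi$ is diagonal, $\|\operatorname{off}R\|_F^2\le c\tau^2\min(r,m/\tau)$.

*Step 4: convergence.* In the original units, the new scales are $D'_j=\chi_jD_j$. They satisfy $D'\preceq D$ and
$$g(\tau D')\preceq g(\tau D)\preceq D'\preceq156\,g(\tau D).$$
Hence (8) is preserved. If $D\preceq aD^*$ with $a\ge312$, then
$$g(\tau D)\preceq g\big(\tfrac a{312}\rho D^*\big)\preceq\tfrac a{312}D^*,\qquad\text{so}\qquad D'\preceq\tfrac a2D^* .$$
Initially $D\preceq(2\alpha^2/\sigma^2)D^*$, and the scales never increase. Thus $D\preceq312D^*$ after $T-1$ rounds. The server returns this $D$, together with the imputer produced from it in round $T$. A union bound over the rounds completes the proof. $\square$

**Lemma 3.3** (local estimates).

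*Proof.* Condition on the first $2T$ groups, assume the event of Lemma 3.2, and work in its units.

*Step 1: a random block of $G$ is small.* Let $S'$ contain each item independently with probability $k/m$. Then
$$\|G_{S'}\|=\Big\|\sum_{j\in S'}G^{1/2}e_je_j^TG^{1/2}\Big\| .$$
The summands have norm at most 156. By (6), the mean of the sum has norm at most 55, and the sum of expected squares has norm at most $156\cdot55$. So (7) gives $\Pr(\|G_{S'}\|>b)\le2^{-q}$.

The integer $k$ is a median of $|S'|$. Given $|S'|\ge k$, a uniform $k$-subset of $S'$ is distributed as $S$. Hence $\Pr(\|G_S\|>b)\le2\cdot2^{-q}$. Fix $S$ with $\|G_S\|\le b$, and put $B=C_S+I$.

*Step 2: concentration of $W_S$.* Let $w=B^{-1/2}\hat y_S$, $w'=B^{-1/2}\tilde u_S$ and $M=A\sqrt b$. For unit $a$, (1) and Lemma 3.2 bound each of $|a^Tw|_q$, $|a^TB^{-1/2}u_S|_q$ and $|u_{\max}|_q$ by $M$. Hence $|w|_q\le M\sqrt k$. Also $\|w'\|\le\sqrt k\,u_{\max}/p_0$, and
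$$\mathrm E\big[\|w'\|^2\mid y,u\big]\le\frac{ku_{\max}^2}{p_0},\qquad\mathrm E\big[(a^Tw')^2\mid y,u\big]\le(a^TB^{-1/2}u_S)^2+\frac{u_{\max}^2}{p_0}.$$
Conjugating the $S$ block of (5) by $B^{-1/2}$ gives $X=X_1+X_2+X_3$, where
$$X_1=ww^T,\qquad X_2=ww'^T+w'w^T,\qquad X_3=B^{-1/2}\operatorname{diag}(\omega_ju_j^2/p_0)B^{-1/2}.$$
By Cauchy–Schwarz, $|X|_{q/2}\le4M^2k/p_0$ and
$$\mathrm E\|X_1a\|^2\le M^4k,\qquad\mathrm E\|X_2a\|^2\le6M^4k/p_0,\qquad\mathrm E\|X_3a\|^2\le M^4/p_0 .$$
Thus $\|\mathrm EX^2\|\le cM^4k/p_0$. By (7), except with probability $2^{-q}$,
$$W_S=C_S+E_1+E_2,\qquad-\theta B\preceq E_1\preceq\theta B,\qquad E_2=-\operatorname{off}R_S . \tag{13}$$
Since $0\preceq R_S\preceq G_S$, we have $\|E_2\|\le b$.

*Step 3: thresholding.* We have $B\preceq\Theta_S+3I$. Hence all but at most $r$ eigenvalues of $\Theta_S+E_1$ lie in $[-3\theta,3\theta]$. By the Hoffman–Wielandt inequality, at most $r+\|E_2\|_F^2/\theta^2$ eigenvalues of $W_S-\Psi_S$ survive the threshold. Since also its dimension is $k$, the matrix $\Delta=B^{-1/2}(V-C_S)B^{-1/2}$ has rank at most $2d+\|E_2\|_F^2/\theta^2$.

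Since $\|V-W_S\|\le4\theta$, the matrix $\Delta$ differs from $B^{-1/2}E_2B^{-1/2}$ by at most $5\theta$ in operator norm. Taking the inner product with $\Delta$ gives
$$\|\Delta\|_F\le\|E_2\|_F+5\theta\sqrt{\operatorname{rank}\Delta}\le6\|E_2\|_F+8\theta\sqrt d . \tag{14}$$

*Step 4: clipping.* By (13) and $\theta\le1/2$,
$$\tfrac12C_S-(b+3)I\preceq V\preceq2C_S+(b+3)I . \tag{15}$$
The eigenvalues of $C_S$ lie in $[\sigma^2/\alpha^2,\,2m\alpha^2/\sigma^2]$, so the upper clipping is inactive.

In the present units $D^*\succeq I/312$. By the definition of $h_S$, there is a subspace of codimension $h_S$ on which $C_S\succeq I/624\succeq3c_0I$ as quadratic forms. On a subspace of codimension at most $\|\Delta\|_F^2/c_0^2$, we have $V-C_S\succeq-c_0B$. On their intersection,
$$V\succeq(1-c_0)C_S-c_0I\succeq c_0I .$$
Clipping therefore raises at most $h_S+\|\Delta\|_F^2/c_0^2$ eigenvalues. By (15), it raises each by at most $b+4$. Since $B\succeq I$,
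$$\|B^{-1/2}(\hat C^S-C_S)B^{-1/2}\|_F^2\le cb^2(h_S+\|\Delta\|_F^2).$$
From $\hat C^S\succeq V$, $\hat C^S\succeq c_0I$ and (15), we get $B\preceq cb\,\hat C^S$. The eigenvalues $\mu_i$ of $(\hat C^S)^{-1}C_S$ thus satisfy
$$\sum_i(\mu_i-1)^2\le cb^4(h_S+\|\Delta\|_F^2).$$
They are all at least $4^{-q}$, and in that range $\mu-1-\log\mu\le8q(\mu-1)^2$. With (14),
$$\mathcal K(C_S,\hat C^S)\le cqb^4\big(h_S+\|\operatorname{off}R_S\|_F^2+\theta^2d\big). \tag{16}$$

*Step 5: averaging.* Lemma 3.1 gives $\mathrm Eh_S\le c\kappa d$. Lemma 3.2 and $\kappa\le1$ give
$$\mathrm E\|\operatorname{off}R_S\|_F^2\le(k/m)^2\|\operatorname{off}R\|_F^2\le c\kappa^2\min(r,k/\kappa)\le c\kappa d .$$
By (6), the right side of (16) has mean at most $k\eta/4$ when $c_*$ is large.

The excluded events have total probability at most $(T(m+1)+3)2^{-q}$. The bounds on $D$ and the clipping always ensure $4^{-q}\le\mu_i\le2m\alpha^2/(c_0\sigma^2)$. For large $c_1$, the excluded events thus contribute at most $1/m\le k\eta/4$. $\square$

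**Theorem 3.4** (one global matrix).

*Proof.* The update replaces the $S$ marginal of $N(0,C^s)$ by $N(0,\hat C^S)$, and keeps the conditional law of the other coordinates. Thus $C^{s+1}$ is positive definite. The chain rule for the divergence gives
$$\mathcal K(C,C^{s+1})=\mathcal K(C,C^s)-\mathcal K(C_S,C^s_S)+\mathcal K(C_S,\hat C^S).$$
Each $S$ is independent of $C^s$ and of the data. Also $\mathcal K\ge0$ and $\mathcal K(C,C^0)\le m\log(\alpha^2/\sigma^2)\le2mL$. Take expectations and average over the $m^2$ steps. By Lemma 3.3,
$$\mathrm E\,\mathcal K(C_S,\hat C_S)\le k\eta/2+2L/m\le k\eta.\qquad\square$$

**Theorem 3.5** (prediction accuracy).

*Proof.* For $j\notin\phi$, rule (2) equals $\hat C_{j,\phi}\hat C_\phi^{-1}y_\phi$. Order a uniform set $S$ of size $k$ at random. Let $\hat v_t$ and $v^*_t$ be the two errors for predicting its item $t+1$ from its first $t$ items.

Write $\hat C_S^{-1}=U^T\operatorname{diag}(s_0,\dots,s_{k-1})^{-1}U$, with $U$ unit lower triangular. The coordinates of $Uy_S$ are the successive residuals of (2). Hence $\operatorname{tr}(\hat C_S^{-1}C_S)=\sum_t\hat v_t/s_t$ and $\det\hat C_S=\prod_ts_t$. The same factorization of $C_S^{-1}$ gives $\det C_S=\prod_tv_t^*$. Since $z-1\ge\log z$,
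$$\mathcal K(C_S,\hat C_S)=\sum_{t=0}^{k-1}\Big(\frac{\hat v_t}{s_t}-1+\log\frac{s_t}{v_t^*}\Big)\ge\sum_{t=0}^{k-1}\log\frac{\hat v_t}{v_t^*}.$$
Only the second moments of $y$ enter this calculation. Divide by $k$ and apply Theorem 3.4. $\square$

**Corollary 3.6.**

*Proof.* Part (a) follows from Markov's inequality and $e^z\le1+2z$ on $[0,1]$.

For (b), at most $r$ eigenvalues of $C_S/\sigma^2$ differ from one, and each is at most $k\alpha^2/\sigma^2$. Hence
$$\mathrm E\log(v^*/\sigma^2)=k^{-1}\,\mathrm E\log\det(C_S/\sigma^2)\le2rL/k .$$
The nonnegative variable $\log(\hat v/\sigma^2)$ thus has mean at most $\eta'$, and we argue as in (a).

For (c), the clipped prediction has error at most $z=\min(\hat v,4\alpha^2)$, and $z\ge v^*$. Finally, $z-v^*\le z\log(z/v^*)\le4\alpha^2\log(\hat v/v^*)$. $\square$

**Proposition 3.7** (fixed patterns).

*Proof.* Let $\mathcal S$ be restriction to $\phi$. Put $E=\hat\Sigma-\Sigma^*$ and $M=\hat\Sigma\mathcal S^T(\lambda'I+\hat\Sigma_\phi)^{-1}$, so that $\hat x=My_\phi$. The overlap condition implies $\bar\gamma\ge1$. It also gives a rank $r$ map $\mathcal T$ with $\mathcal T\mathcal S\Sigma^*=\Sigma^*$ and $\|\mathcal T\|\le\sqrt{\bar\gamma}$. Then
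$$M=\mathcal T\mathcal SM+(I-\mathcal T\mathcal S)E\mathcal S^T(\lambda'I+\hat\Sigma_\phi)^{-1}.$$
Since $\|\mathcal SM\|\le1$ and $\|E\|_F\le\lambda'$, we get $\|M\|\le3\sqrt{\bar\gamma}$ and $\|M\|_F\le3\sqrt{\bar\gamma r}$. The noise contributes $\sigma\|M\|_F$ to the error.

Next, $x=\Sigma^*\mathcal S^Tw$ for $w=\mathcal T^T(\Sigma^*)^+x$, and $\|w\|\le\sqrt{\bar\gamma}\|x\|/\beta_1$. The identity $(I-M\mathcal S)\hat\Sigma\mathcal S^T=\lambda'M$ gives
$$(I-M\mathcal S)x=\lambda'Mw-(I-M\mathcal S)E\mathcal S^Tw .$$
The norm of this bias is at most $(3\lambda'+4\delta)\sqrt{\bar\gamma}\,\|w\|\le7\bar\gamma\lambda'\|x\|/\beta_1$. $\square$

**Theorem 4.1** (lower bound).

*Proof.* Let $l=\min(r,\lfloor k/2\rfloor)\ge\min(r,k)/3$. Draw independent item vectors $b_1,\dots,b_m\sim N(0,I_l/l)$. A user has a latent vector $a\sim N(0,I_l)$ and ratings $y_j=b_j^Ta+\epsilon_j$, with standard Gaussian noise. A random query has $|\phi|\ge l$ with probability at least $1/2$. Fix such a query.

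Let $\mathcal F$ comprise the public data, the public users' vectors $a_i$, all item vectors except $b_j$, and the rule's random seed. Given $\mathcal F$, the vector $b_j$ is Gaussian with covariance $\Pi$, where
$$\Pi^{-1}=lI+\sum_{i\text{ rated }j}a_ia_i^T,\qquad\mathrm E\operatorname{tr}\Pi^{-1}=l(l+np).$$

For fixed item vectors, $\bar a=\mathrm E[a\mid y_\phi]$ has covariance $\Gamma=M(I+M)^{-1}\preceq I$, where $M=\sum_{i\in\phi}b_ib_i^T$. The oracle predicts the conditional mean $b_j^T\bar a$. We may assume that the rule's prediction is square integrable, since otherwise $\hat v=\infty$. Let $\beta^T\bar a$ be its projection onto the linear functions of $\bar a$. Then $\beta$ is determined by $\mathcal F$, and
$$\hat v-v^*\ge Q:=\|b_j-\beta\|_\Gamma^2 .$$

A sum $Z$ of squares of jointly Gaussian variables, centered or not, has $\mathrm EZ^2\le3(\mathrm EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathrm EZ/2$ with probability at least $1/12$. So, with conditional probability at least $1/12$,
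$$Q\ge\tfrac12\operatorname{tr}(\Gamma\Pi)\ge\frac{(\operatorname{tr}\Gamma^{1/2})^2}{2\operatorname{tr}\Pi^{-1}}\ge\frac{(\operatorname{tr}\Gamma)^2}{2\operatorname{tr}\Pi^{-1}},$$
where the middle step is Cauchy–Schwarz.

Let $M_0\preceq M$ be the sum over $l$ fixed items of $\phi$. Again by Cauchy–Schwarz,
$$\operatorname{tr}\Gamma\ge\operatorname{tr}\big(M_0(I+M_0)^{-1}\big)\ge\frac{(\operatorname{tr}M_0)^2}{\operatorname{tr}(M_0+M_0^2)} .$$
We have $\operatorname{tr}M_0\ge l/2$ with probability at least $1/12$, and $\mathrm E\operatorname{tr}(M_0+M_0^2)=3l+1$. Each of $\operatorname{tr}(M_0+M_0^2)$ and $\operatorname{tr}\Pi^{-1}$ exceeds 48 times its mean with probability at most $1/48$. These three events are determined by $\mathcal F$. Therefore $Q\ge cl/(l+np)$ with probability at least $\frac1{24}\cdot\frac1{12}=\frac1{288}$.

By Markov's inequality, $v^*\le1+\|b_j\|^2\le2001$ except with probability $1/2000$. By Gaussian tails, $\max_i(1+\|b_i\|^2)\le\alpha^2$ except with probability $1/2000$, if the constant in $\alpha^2$ is large enough. So, with probability at least $1/500$, the population satisfies (1) and
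$$\log(\hat v/v^*)\ge c\,l/(l+np).$$
The logarithm is always nonnegative, because the oracle is the conditional mean. Averaging over queries and admissible populations, and using $np=N/m$, shows that some admissible population attains the stated bound. $\square$
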